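# How Many Convex Minimization Problems Reproduce the Resolvent of a Strongly Monotone Equilibrium Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many proximal mappings, followed by one unconstrained gradient step, are needed to reproduce the resolvent of a strongly monotone equilibrium problem when the factors may act on a larger Hilbert space. Let $\sigma$ be the resolvent parameter times the modulus of strong monotonicity. As $\sigma\to0$, the worst-case number over all Hilbert spaces is asymptotic to $\pi^2/(32\sigma)$ for each fixed subcritical step size, and to $\pi^2/(72\sigma)$ at the critical step size. We also determine the transition between these constants. The order $1/\sigma$ is already necessary in $\mathbb R^3$. For linear problems, with no gradient step, we give an exact criterion, and the number is asymptotic to $\pi/\sqrt{2\sigma}$.

## 1. Introduction

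Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, and a bifunction $F:C\times C\to\mathbb R$. The equilibrium problem for $F$ asks for $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. Combettes and Hirstoaga [1] treated systems of such problems through their resolvents $T_r^F$.

A second problem is to minimize a convex function $f$ whose gradient is $\nu$-inverse strongly monotone ($\nu$-ism). Following Xu's averaged mapping approach [2], Duan [3] solved the two problems together by iterative schemes built on the operator
$$W=S\,T^{F_M}_{r_M}\cdots T^{F_1}_{r_1},\qquad P_C(I-\lambda\nabla f)=\beta I+(1-\beta)S,\qquad \beta=\frac{2\nu-\lambda}{4\nu}.$$
In those schemes $\beta\to0$, so the step size $\lambda$ tends to its critical value $2\nu$.

If $F_k(x,y)=g_k(y)-g_k(x)$ with $g_k$ convex, the $k$th problem is a minimization problem and its resolvent is a proximal mapping. Suppose that all the $F_k$ are of this kind. How large must $M$ be for $W$ to reproduce the resolvent of one general equilibrium problem, and does the critical step size help?

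We let the factors act on a real Hilbert space $K\supset H$ and take the constraint set in $S$ to be all of $K$. Thus
$$S=I-\frac{2\nu(1-2\beta)}{1-\beta}\nabla f,\qquad 0\le\beta\le\tfrac12, \tag{1}$$
and $\beta=1/2$ means that there is no gradient step. An *$(M,\beta)$-representation* of $T:H\to H$ is an identity
$$Tx=S\operatorname{prox}_{g_M}\cdots\operatorname{prox}_{g_1}x,\qquad \forall x\in H. \tag{2}$$
Here the $g_k$ are proper lower semicontinuous convex functions on $K$, and $f:K\to\mathbb R$ is convex with $\nu$-ism gradient.

In 1989, Kuo and Wu [4] characterized the matrices that are products of orthogonal projections. In 1999, Oikhberg [5] studied the infinite-dimensional case and estimated the number of factors. In 2025, Pratapsi et al. [6], building on work of Li and Tan [7], determined the possible traces of products of $M$ rank-one projections. For nonlinear mappings, Azagra et al. [8] realized Lipschitz mappings as partial gradients on a product space. Recently, in work on Lipschitz networks, Murari et al. [9] interpolated finite nonexpansive data through a reflected proximal mapping. Goujon [10] did so, up to a scaling, by a chain of proximal mappings. His construction is the closest to ours, and chains of that kind lead to upper bounds of order $1/\sigma$ for $(1+\sigma)^{-1}$-Lipschitz mappings.

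In this paper we find the sharp asymptotic value of the worst-case $M$ in (2) for resolvents of strongly monotone bifunctions, including its dependence on $\beta$ (Theorem 7). We then show that six points of $\mathbb R^3$ already force the order $1/\sigma$ (Theorem 8), whereas linear problems need only the order $1/\sqrt\sigma$ (Theorem 9).

## 2. Preliminaries

We use the standard conditions on $F$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for $r>0$ and $x\in H$ there is a unique $z=T_r^Fx\in C$ such that
$$rF(z,y)+\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C; \tag{3}$$
see [1]. For $\sigma>0$, we call $T=T_r^F$ a *$\sigma$-resolvent* if, in addition,
$$r\big(F(x,y)+F(y,x)\big)\le-\sigma\|x-y\|^2,\qquad\forall x,y\in C.$$
In that case put $p(x)=(1+\sigma)Tx$ and $m(x)=x-p(x)$. Adding two instances of (3) gives
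$$\langle p(x)-p(y),m(x)-m(y)\rangle\ge0,\qquad\forall x,y\in H. \tag{4}$$

Recall that $z=\operatorname{prox}_gx$ means $x-z\in\partial g(z)$.

**Lemma 1** (see [11]). *A mapping $P:K\to K$ is a proximal mapping if and only if it is nonexpansive and is the gradient of a convex function. In that case $I-P$ is also a proximal mapping, and both are firmly nonexpansive.*

**Lemma 2.** *Let $\{(p_i,m_i)\}$ be a finite monotone subset of $\mathbb R^d\times\mathbb R^d$, and let $\sigma,\theta>0$. There is a $\sigma$-resolvent $T$ on $\mathbb R^d$ with $T((1+\sigma)p_i+\theta m_i)=p_i$ for all $i$.*

*Proof.* Let $D=\operatorname{conv}\{m_i\}$. Extend the given set to a set $\mathcal M$ that is maximal among monotone subsets of $\mathbb R^d\times D$. Then $\mathcal M$ is closed. By the Debrunner–Flor theorem [12], for every $x$ there is $m\in D$ such that $\mathcal M\cup\{(x,m)\}$ is monotone. Hence $\mathcal Mx\ne\emptyset$ for all $x$. Define
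$$F(x,y)=\sigma\langle x,y-x\rangle+\theta\max_{m\in\mathcal Mx}\langle m,y-x\rangle.$$
This function is upper semicontinuous in $x$ because $\mathcal M$ is closed and $D$ is compact. The other required properties of $F$ are immediate, and (3) with $r=1$ gives the stated values. ∎

The next lemma contains all that our lower bounds use about the factors in (2). Inequality (6) is a form of Wells' condition for Lipschitz gradients; see [8].

**Lemma 3.** *Let $R$ be a proximal mapping and $\kappa=1$, or let $R=S$ and $\kappa=\beta$. Put $\delta_R(x,y)=\|x-y\|^2-\|Rx-Ry\|^2$. Then*
$$\delta_R(x,y)\ge\kappa\|(x-y)-(Rx-Ry)\|^2, \tag{5}$$
*and every closed polygon $x_1,\dots,x_n,x_{n+1}=x_1$ satisfies*
$$\Big|\sum_{i=1}^n\big(\langle x_i,Rx_{i+1}\rangle-\langle Rx_i,x_{i+1}\rangle\big)\Big|\le\frac12\sum_{i=1}^n\delta_R(x_i,x_{i+1}). \tag{6}$$

*Proof.* For proximal mappings, (5) is firm nonexpansiveness. For $R=S$ and $\beta<1/2$, expanding the square in (1) gives (5) with the constant $\beta/(1-2\beta)\ge\beta$. The case $\beta=1/2$ is trivial.

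In all cases $R$ is a nonexpansive gradient, so $(I+R)/2=\operatorname{prox}_g$ for some $g$ by Lemma 1. Put $w_i=(x_i+Rx_i)/2$ and $d_i=(x_i-Rx_i)/2\in\partial g(w_i)$. The two subgradient inequalities give
$$\Big|g(w_{i+1})-g(w_i)-\tfrac12\langle d_i+d_{i+1},w_{i+1}-w_i\rangle\Big|\le\tfrac12\langle d_{i+1}-d_i,w_{i+1}-w_i\rangle=\tfrac18\delta_R(x_i,x_{i+1}).$$
When we sum over $i$, the terms $g(w_i)$ and $\langle d_i,w_i\rangle$ cancel. Now (6) follows from
$$\langle d_i,w_{i+1}\rangle-\langle d_{i+1},w_i\rangle=\tfrac12\big(\langle x_i,Rx_{i+1}\rangle-\langle Rx_i,x_{i+1}\rangle\big).\qquad∎$$

We write $K_{\mathbb C}$ for the complexification of $K$, with inner product linear in the first variable.

**Lemma 4.** *Let $\zeta$ run in order over the vertices of a regular $n$-gon in the unit circle, where $n\ge3$. For $c,c'\in K$ and $u,u'\in K_{\mathbb C}$, put $x_\zeta=c+\sqrt2\operatorname{Re}(\zeta u)$ and $x'_\zeta=c'+\sqrt2\operatorname{Re}(\zeta u')$.*

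*(i) The mean of $\langle x_\zeta,x'_\zeta\rangle$ is $\langle c,c'\rangle+\operatorname{Re}\langle u,u'\rangle$.*

*(ii) If (6) holds with $x'_\zeta$ in place of $Rx_\zeta$, then*
$$|\operatorname{Im}\langle u,u'\rangle|\le\tfrac12\tan(\pi/n)\big(\|u\|^2-\|u'\|^2\big).$$

*Proof.* Part (i) holds because $\zeta$ and $\zeta^2$ have mean zero. By (i), the two sides of (6) equal $2n\sin(2\pi/n)|\operatorname{Im}\langle u,u'\rangle|$ and $2n\sin^2(\pi/n)(\|u\|^2-\|u'\|^2)$. ∎

For the upper bound we work in $\mathbb R^3\otimes H=H^3$.

**Definition 5.** Let $a,b,a',b'\in\mathbb R^3$. The move $(a,b)\to(a',b')$ is *admissible* if
$$c_1:=\langle a-a',a'\rangle\ge0,\qquad c_2:=\langle b-b',b'\rangle\ge0,\qquad c_3:=\langle a-a',b'\rangle=\langle b-b',a'\rangle\ge0.$$

**Lemma 6.** *Let $p,m$ satisfy (4), and let $(a,b)\to(a',b')$ be admissible. Put $Z=a\otimes p+b\otimes m$ and $Z'=a'\otimes p+b'\otimes m$. There is a proper lower semicontinuous convex function $g$ on $H^3$ with $\operatorname{prox}_gZ(x)=Z'(x)$ for all $x\in H$.*

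*Proof.* Write $v_x=(p(x),m(x))$ and define the symmetric bilinear form
$$Q\big((p,m),(\tilde p,\tilde m)\big)=c_1\langle p,\tilde p\rangle+c_2\langle m,\tilde m\rangle+c_3\big(\langle p,\tilde m\rangle+\langle m,\tilde p\rangle\big).$$
Then $\langle Z(x)-Z'(x),Z'(y)\rangle=Q(v_x,v_y)$. Set
$$g(z)=\sup_{x\in H}\Big\{\langle Z(x)-Z'(x),z\rangle-\tfrac12Q(v_x,v_x)\Big\}. \tag{7}$$
At $z=Z'(y)$, the expression in braces equals $\frac12Q(v_y,v_y)-\frac12Q(v_x-v_y,v_x-v_y)$. By (4), it is largest at $x=y$. Hence $g$ is proper and $Z(y)-Z'(y)\in\partial g(Z'(y))$. ∎

## 3. Main Result

Let $N(\sigma,\beta)$ be the least $M$ such that every $\sigma$-resolvent, on every real Hilbert space, has an $(M,\beta)$-representation. For $0\le\tau\le\infty$ define
$$\Phi(\tau)=\min\left\{\frac{(\pi-2\varphi)^2}{32\,[1-\tau(1-\cos\varphi)]}\;:\;0\le\varphi\le\frac\pi6,\quad \tau(1-\cos\varphi)<1\right\}, \tag{8}$$
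with the convention $\infty\cdot0=0$. Given a representation (2), we write
$$z_0(x)=x,\qquad z_k=\operatorname{prox}_{g_k}\circ z_{k-1}\quad(1\le k\le M),\qquad z_{M+1}=S\circ z_M=T.$$

**Theorem 7.** *Let $\sigma\to0$, and let $\beta=\beta(\sigma)\in[0,1/2]$ satisfy $\beta/\sigma\to\tau\in[0,\infty]$. Then*
$$\sigma N(\sigma,\beta)\longrightarrow\Phi(\tau).$$
*In particular,*
$$N(\sigma,\beta)\sim\frac{\pi^2}{32\sigma}\quad\text{for fixed }\beta\in(0,\tfrac12],\qquad\qquad N(\sigma,0)\sim\frac{\pi^2}{72\sigma}.$$
*The upper bound holds with $K=H^3$. The lower bound holds for every $K$, with examples of dimension $O(\sigma^{-2})$.*

*Proof.* Steps 1–3 give the upper bound and Steps 4–7 give the lower bound.

*Step 1. Two kinds of admissible moves.*

Applying one orthogonal projection of $\mathbb R^3$ to both $a$ and $b$ is admissible, with $c_1=c_2=c_3=0$.

Next, suppose that $a,b$ lie in a given plane and make an angle $\psi$. Rotate each away from the other by an angle $h$, where $\psi+2h\le\pi$, and multiply both by $\cos h$. Then $c_1=c_2=0$, and both expressions for $c_3$ equal
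$$|a||b|\cos h\,\big[\cos(\psi+h)-\cos h\cos(\psi+2h)\big]=|a||b|\cos h\,\sin h\,\sin(\psi+2h)\ge0.$$
We call this an *opening by $h$*. In different coordinates it is the step used by Goujon [10], a discrete form of the leapfrog motion used by Bezdek and Connelly [13].

*Step 2. We open, turn $b$ around $a$, and open again.*

Let $\varphi$ attain the minimum in (8). Put $\ell=(\pi-2\varphi)/4$ and fix $c>\Phi(\tau)$, so that
$$2-\ell^2/c>2\tau(1-\cos\varphi). \tag{9}$$
Write $v(t)=(\cos t,\sin t,0)$ and $e=v(0)$, and identify $H$ with $e\otimes H$. Since $x=p(x)+m(x)$, the initial state is $(a,b)=(e,e)$.

For small $\sigma$, let $n=\lceil\sigma^{-1/2}\rceil$ and $\chi=\cos^n(\pi/n)$, so that $\chi\to1$. Choose $t\in(0,\pi/4)$ with
$$2t+\psi=\frac\pi2+\varphi,\qquad\text{where }\psi=\arctan(\chi\tan2t).$$
Such a $t$ exists by continuity. It satisfies $t\ge\pi/8+\varphi/4\ge\varphi$ and tends to $\pi/8+\varphi/4$. We perform three groups of moves.

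1. Open by a total angle $t$. The directions of $a$ and $b$ become $v(t)$ and $v(-t)$.
2. For $k=1,\dots,n$, project onto the plane spanned by $v(t)$ and $-\cos(k\pi/n)\,v(t+\pi/2)+\sin(k\pi/n)\,(0,0,1)$. This fixes $a$ and multiplies the component of $b$ orthogonal to $a$ by $-\chi$. The direction of $b$ becomes $v(t+\psi)$.
3. Open by a total angle $t-\varphi$. Now $a$ moves back toward $e$. The final directions of $a$ and $b$ are $v(\varphi)$ and $v(\pi/2)$.

The total opening angle is $2t-\varphi$, which tends to $\ell$. Divide it into as few openings as possible of size at most $\ell\sigma/c$. The number of moves in all three groups is then $(c+o(1))/\sigma$, and the final vector $a$ satisfies
$$1\ge|a|^2\ge1-(\ell^2/c+o(1))\sigma. \tag{10}$$
By Lemma 6, each move is realized by a proximal mapping.

*Step 3. The last factor.*

We must reach $(a_*,0)$, where $a_*=e/(1+\sigma)$. If $\varphi=0$, then $|a|\ge|a_*|$ for small $\sigma$ by (9) and (10). Since $b\perp e$, the move $(a,b)\to(a_*,0)$ is admissible. We use one more proximal mapping and take $f=0$.

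If $\varphi>0$, then $\tau<\infty$ and $\beta\to0$. Put
$$\omega=\frac{1-\beta}{2-4\beta}\in[\tfrac12,1],\qquad a'=(1-\omega)a+\omega a_*,\qquad b'=(1-\omega)b.$$
For this move $c_2=\omega(1-\omega)|b|^2\ge0$, and both expressions for $c_3$ equal $\omega(1-\omega)\langle a,b\rangle\ge0$. By (9) and (10), for small $\sigma$,
$$\frac{2c_1}{\omega}=|a|^2-|a_*|^2-\frac{\beta}{1-2\beta}|a-a_*|^2\ge\sigma\Big(2-\frac{\ell^2}{c}-2\tau(1-\cos\varphi)+o(1)\Big)>0.$$
Let $g$ be given by Lemma 6. By Lemma 1 there is a convex $f$ with $\nabla f=\nu^{-1}(I-\operatorname{prox}_g)$, and this gradient is $\nu$-ism. Then $S=I-\omega^{-1}(I-\operatorname{prox}_g)$ maps $a\otimes p(x)+b\otimes m(x)$ to $a_*\otimes p(x)=Tx$.

The moves do not depend on $T$, so $\limsup\sigma N(\sigma,\beta)\le\Phi(\tau)$.

*Step 4. A difficult resolvent.*

Put $\theta=\sigma^{2/3}$ and $L=\sigma^{-1/12}$. Let $q$ be the least power of $2$ with $q-1\ge\sigma^{-2}$. There is a skew-symmetric $q\times q$ matrix $\varepsilon$ with off-diagonal entries $\pm1$ and $\varepsilon^2=-(q-1)I$. It is obtained from the $1\times1$ zero matrix by the classical doubling
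$$\varepsilon\mapsto\begin{pmatrix}\varepsilon&\varepsilon+I\\ \varepsilon-I&-\varepsilon\end{pmatrix}.$$

Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. For $s\ne t$ and $\xi=\pm1$, define vectors of $H=\mathbb R^q\times\mathbb R^q$ by
$$p_s^\xi=(\xi e_s,\;Le_s),\qquad m_{st}^\xi=\big(\xi\varepsilon_{st}e_t,\;L^{-1}(e_s+e_t)\big).$$
Direct computation gives
$$\langle m_{st}^\xi,\;p_{s'}^{\xi'}-p_s^\xi\rangle=\begin{cases}\xi\xi'\varepsilon_{ss'},&s'\in\{s,t\},\\-1,&\text{otherwise}.\end{cases} \tag{11}$$
This is always at most $\xi\xi'\varepsilon_{ss'}$. Since $\varepsilon$ is skew-symmetric, the pairs $(p_s^\xi,m_{st}^\xi)$ form a monotone set. Lemma 2 gives a $\sigma$-resolvent $T$ with
$$Tx_{st}^\xi=p_s^\xi,\qquad x_{st}^\xi:=(1+\sigma)p_s^\xi+\theta m_{st}^\xi.$$

Suppose that, along a sequence $\sigma\to0$, these resolvents have $(M,\beta)$-representations with $M\sigma\to c<\infty$. It remains to prove $c\ge\Phi(\tau)$.

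*Step 5. Three estimates.*

Let $\mathcal K$ be the Hilbert space of $K$-valued functions on $\{(s,t):s\ne t\}$, with the uniform probability measure. Let $\Pi$ be the orthogonal projection that averages over $t$, and define
$$(Jy)(s,t)=\varepsilon_{st}\,y(t,s).$$
The operator $J$ is orthogonal and skew-adjoint, and $\|\Pi J\Pi\|=(q-1)^{-1/2}\le\sigma$. Put
$$y_k(s,t)=\tfrac12\big(z_k(x_{st}^{+})-z_k(x_{st}^{-})\big),\qquad \mathbf e(s,t)=(e_s,0).$$
Then $y_0=(1+\sigma)\mathbf e+\theta J\mathbf e$ and $y_{M+1}=\mathbf e=\Pi\mathbf e$.

First, apply (5) to the pairs $x_{st}^+,x_{st}^-$. The norms $\|y_k\|$ are nonincreasing, and
$$\sum_{k=1}^M\|y_k-y_{k-1}\|^2+\beta\|y_{M+1}-y_M\|^2\le\|y_0\|^2-1=(2+o(1))\sigma. \tag{12}$$
Since $M\sigma$ is bounded, the Cauchy–Schwarz inequality gives
$$\Lambda:=\sum_{k=1}^{M+1}\|y_k-y_{k-1}\|=O(1).$$

Second, put $w_k=(I-\Pi)y_k$ and $\theta_1=\theta\sqrt{1+L^{-2}}$. We have $\|x_{st}^\xi-x_{st'}^\xi\|\le\sqrt2\,\theta_1$, so nonexpansiveness gives $\|y_k(s,t)-y_k(s,t')\|\le\sqrt2\,\theta_1$. A variance is half the mean squared distance between two independent samples. Hence
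$$\|w_k\|\le\theta_1. \tag{13}$$

Third, consider the quadrilateral $x_{st}^+,x_{ts}^+,x_{st}^-,x_{ts}^-$. By (11), the differences of the vectors $p$ and $m$ along each side are orthogonal. The total loss of squared length of each side under $T$ is therefore
$$D=2(2\sigma+\sigma^2)(1+L^2)+2\theta^2=o(\theta).$$
Apply (6) to the image of this quadrilateral under $z_{k-1}$. The left side is
$$4\,\big|\langle y_{k-1}(s,t),y_k(t,s)\rangle-\langle y_k(s,t),y_{k-1}(t,s)\rangle\big|,$$
and the right sides sum over $k$ to $2D$. The mean of $\varepsilon_{st}$ times the expression between the bars is $2\langle y_{k-1},Jy_k\rangle$. Consequently,
$$\sum_{k=1}^{M+1}|\langle y_{k-1},Jy_k\rangle|\le D/4=o(\theta). \tag{14}$$

*Step 6. Every representation nearly satisfies the symmetry condition of Definition 5.*

Fix $\rho\in(0,1)$ and set
$$A_k=\Pi y_k+\tfrac12w_k,\qquad B_k=-\frac{\rho}{\theta_1}Jw_k.$$
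Then $\|B_k\|\le\rho$ and $\|A_k-A_{k-1}\|\le\|y_k-y_{k-1}\|$. At the endpoints,
$$A_0=\mathbf e+o(1),\qquad B_0=\rho\,\mathbf e+o(1),\qquad A_{M+1}=\mathbf e,\qquad B_{M+1}=0.$$
Expanding $y_k=\Pi y_k+w_k$ gives the identity
$$\frac{\theta_1}{\rho}\big(\langle B_{k-1},A_k\rangle-\langle A_{k-1},B_k\rangle\big)=\langle y_{k-1},Jy_k\rangle-\langle y_{k-1},\Pi J\Pi(y_k-y_{k-1})\rangle.$$
The absolute values of the last terms sum to at most $\sigma\|y_0\|\Lambda=o(\theta)$. With (14), this yields
$$\sum_{k=1}^{M+1}\big|\langle B_{k-1},A_k\rangle-\langle A_{k-1},B_k\rangle\big|=o(1). \tag{15}$$

Moreover, $\|A_k\|^2=\|y_k\|^2-\frac34\|w_k\|^2$. By (12) and (13), this sequence has total variation at most $(2+o(1))\sigma+\frac32\theta_1\Lambda=o(1)$. Thus $\|A_k\|\to1$ uniformly in $k$, and $1/\|A_k\|$ has total variation $o(1)$. It follows that (15) also holds for the unit vectors
$$\hat A_k=\big(A_k/\|A_k\|,\,0\big),\qquad \hat B_k=\big(B_k,\sqrt{1-\|B_k\|^2}\big)$$
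of $\mathcal K\oplus\mathbb R$.

*Step 7. The triangle inequality on the sphere.*

Let $d$ denote spherical distance, and put
$$d_k=d(\hat A_{k-1},\hat A_k),\qquad \psi_k=d(\hat A_k,\hat B_k),\qquad \eta_k=\big|d(\hat A_{k-1},\hat B_k)-d(\hat B_{k-1},\hat A_k)\big|.$$
Since $\arccos$ is Lipschitz on $[-\rho,\rho]$, Step 6 gives $\sum_k\eta_k=o(1)$. For $1\le k\le M$,
$$\psi_k\le d_k+d(\hat A_{k-1},\hat B_k)\le d_k+d(\hat B_{k-1},\hat A_k)+\eta_k\le\psi_{k-1}+2d_k+\eta_k.$$
Since $B_{M+1}=0$, we also have
$$\pi/2-\eta_{M+1}\le d(\hat B_M,\hat A_{M+1})\le\psi_M+d_{M+1}.$$

By (12) and Step 6, the $d_k$ with $k\le M$ tend to zero uniformly, and
$$\sum_{k=1}^Md_k^2+2\beta(1-\cos d_{M+1})\le(2+o(1))\sigma. \tag{16}$$
Pass to a subsequence on which $\sum_{k\le M}d_k\to\ell_*$ and $d_{M+1}\to\varphi_*$. These limits do not depend on $\rho$. We have $\psi_0\to\arccos\rho$ and $d(\hat A_0,\hat A_{M+1})\to0$. Summing the inequalities for $\psi_k$, passing to the limit and then letting $\rho\uparrow1$, we obtain
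$$2\ell_*+\varphi_*\ge\frac\pi2,\qquad\varphi_*\le\ell_*.$$
From (16) and the Cauchy–Schwarz inequality,
$$\ell_*^2\le2c\,[1-\tau(1-\cos\varphi_*)].$$
If $\tau=\infty$, then (16) forces $\varphi_*=0$, and this inequality holds with our convention.

Finally, let $\varphi=\min\{\varphi_*,\pi/6\}$. In both cases $\ell_*\ge(\pi-2\varphi)/4>0$, so
$$0<(\pi-2\varphi)^2\le32c\,[1-\tau(1-\cos\varphi)].$$
Therefore $c\ge\Phi(\tau)$. ∎

The dimension in Step 4 grows as $\sigma\to0$. The correct order can already be forced in dimension three. The configuration below is the twisted triangular prism familiar from the theory of tensegrities [14].

**Theorem 8.** *For every $\sigma>0$ there is a $\sigma$-resolvent on $\mathbb R^3$ whose $(M,\beta)$-representations, for every $\beta\in[0,1/2]$, all satisfy*
$$M+1\ge\frac1{225\,\sigma}.$$

*Proof.* *Step 1. The configuration.*

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put
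$$p_\zeta^\pm=(\zeta,\pm\tfrac12),\qquad m_\zeta^\pm=(\pm i\zeta,\pm\tfrac12),$$
where $\zeta^3=1$ for the lower sign and $(\zeta/i)^3=1$ for the upper sign. For two points of the same triangle, the differences satisfy $\langle\Delta p,\Delta m\rangle=0$. For an upper vertex $e^{i\alpha}\zeta$ and a lower vertex $\zeta$,
$$\langle\Delta p,\Delta m\rangle=1+2\sin\alpha,\qquad\|\Delta p\|^2+\|\Delta m\|^2=6,\qquad\alpha\in\Big\{\frac\pi2,-\frac\pi6,-\frac{5\pi}6\Big\}.$$
The six pairs are therefore monotone. Apply Lemma 2 with $\theta^2=2\sigma+\sigma^2$, and put $x_\zeta^\pm=(1+\sigma)p_\zeta^\pm+\theta m_\zeta^\pm$.

Given a representation, we can write uniquely
$$z_k(x_\zeta^\pm)=c_k^\pm+\sqrt2\operatorname{Re}(\zeta u_k^\pm),\qquad c_k^\pm\in K,\quad u_k^\pm\in K_{\mathbb C}.$$
With $w=(e_1-ie_2)/\sqrt2$, we have $u_0^\pm=(1+\sigma\pm i\theta)w$ and $u_{M+1}^\pm=w$. Write $[u,u']=\operatorname{Im}\langle u,u'\rangle$. By Lemmas 3 and 4, $\|u_k^\pm\|^2$ decreases from $1+2\theta^2$ to $1$, and
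$$\sum_{k=1}^M\|u_k^\pm-u_{k-1}^\pm\|^2\le2\theta^2,\qquad\sum_{k=1}^{M+1}\big|[u_{k-1}^\pm,u_k^\pm]\big|\le\sqrt3\,\theta^2. \tag{17}$$
The length of the last increment is at most the sum of the other lengths plus $\|u_0^\pm-w\|\le\sqrt2\,\theta$. Hence
$$\sum_{k=1}^{M+1}\|u_k^\pm-u_{k-1}^\pm\|\le\sqrt2\,\theta\,(2\sqrt M+1). \tag{18}$$

*Step 2. The two triangles stay aligned.*

The mean squared distance between the images under $z_k$ of the three pairs with angle $\alpha$ is
$$E_k(\alpha)=\|c_k^+-c_k^-\|^2+\|e^{i\alpha}u_k^+-u_k^-\|^2.$$
It is nonincreasing in $k$, and $E_0(-\pi/6)-E_{M+1}(-\pi/6)=6\theta^2$. Thus
$$2\sqrt3\operatorname{Re}\langle u_k^+,u_k^-\rangle=E_k(-\tfrac{5\pi}6)-E_k(-\tfrac\pi6)\ge E_{M+1}(-\tfrac{5\pi}6)-E_0(-\tfrac\pi6)=2\sqrt3-6\theta^2.$$
For $h_k=u_k^+-u_k^-$, this gives $\|h_k\|^2\le(4+2\sqrt3)\theta^2\le9\theta^2$.

*Step 3. Conclusion.*

Since $[\cdot,\cdot]$ is real bilinear and skew-symmetric,
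$$\begin{aligned}[u_{k-1}^+,u_{k-1}^-]-[u_k^+,u_k^-]={}&[u_{k-1}^+,u_k^+]-[u_{k-1}^-,u_k^-]\\&+\tfrac12\big[h_{k-1}+h_k,\;u_{k-1}^+-u_k^++u_{k-1}^--u_k^-\big].\end{aligned}$$
Summing over $k$ and using (17) and (18), we get
$$2(1+\sigma)\theta\le2\sqrt3\,\theta^2+6\sqrt2\,\theta^2(2\sqrt M+1).$$
Since $\theta\le\sqrt{2\sigma}\,(1+\sigma)$, it follows that $\sigma^{-1/2}\le9+12\sqrt M\le15\sqrt{M+1}$. ∎

Call a $\sigma$-resolvent *linear* if $C=H$ and $F(x,y)=\langle Gx,y-x\rangle$ for a bounded linear operator $G$. The two polygon arguments in the next proof are adapted from [6, 7].

**Theorem 9.** *Let $M\ge3$ and $\sigma>0$. Every linear $\sigma$-resolvent, on every real Hilbert space, has an $(M,1/2)$-representation if and only if*
$$(1+\sigma)\cos^M\frac\pi M\ \ge\ \cos^{M+1}\frac{\pi}{M+1}. \tag{19}$$
*The least such $M$ is asymptotic to $\pi/\sqrt{2\sigma}$ as $\sigma\to0$.*

*Proof.* Let $\omega=e^{2\pi i/M}$, let $\mathcal P$ be the convex hull of the powers of $\omega$, and put
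$$\zeta(\alpha)=(1+\sigma)^{-1}e^{i\alpha}\cos\alpha,\qquad|\alpha|\le\pi/2.$$
For $s\ge0$, the point $se^{i\alpha/M}$ belongs to $\mathcal P$ exactly when
$$s\cos\frac{\pi-|\alpha|}{M}\le\cos\frac\pi M. \tag{20}$$

*Step 1. Sufficiency.*

Concavity of $\log\cos$ gives
$$\cos\alpha\,\cos^M\frac{\pi-|\alpha|}M\le\cos^{M+1}\frac\pi{M+1}.$$
So (19) implies that the principal root $\zeta^{1/M}$ lies in $\mathcal P$ for every $\zeta=\zeta(\alpha)$. By triangulating $\mathcal P$, write $\zeta^{1/M}=\sum_{j=0}^{M-1}t_j(\zeta)\omega^j$ with continuous $t_j\ge0$ of sum one.

By (4), $2(1+\sigma)T-I$ has norm at most one. Its complexification is therefore the compression of a unitary operator $U$ on a larger space $X$ (the Halmos dilation). The normal operator $Y=(I+U)/(2+2\sigma)$ has its spectrum on the circle $\{\zeta(\alpha)\}$, and its compression to $H$ is $T$. Define isometries $V_k:X\to X^M$ by
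$$V_kx=\big(\omega^{-jk}\,t_j(Y)^{1/2}x\big)_{j=0}^{M-1}.$$
Then $V_M=V_0$ and $V_k^*V_{k-1}=Y^{1/M}$. The orthogonal projections $P_k=V_kV_k^*$ thus satisfy $P_M\cdots P_1V_0=V_0Y$. Regard $X^M$ as a real space, identify $H$ with $V_0H$, and replace $P_M$ by the projection onto $V_0H$. This represents $T$ by $M$ orthogonal projections, which are proximal mappings.

*Step 2. Necessity.*

Take $H=\mathbb C$ and $\alpha=\pi/(M+1)$, and let $T$ be multiplication by $\zeta(\alpha)$. This is a linear $\sigma$-resolvent because $\operatorname{Re}(1/\zeta(\alpha)-1)=\sigma$.

In any representation, the Lipschitz mappings $z_k:\mathbb R^2\to K$ have a common point of differentiability, by Rademacher's theorem for Hilbert-valued mappings. Write their derivatives there as $\xi\mapsto\sqrt2\operatorname{Re}(\xi u_k)$. Then $\|u_0\|=1$ and $u_M=\zeta(\alpha)u_0$.

Inequalities (5) and (6) are homogeneous and are unchanged by translating the points or their images. They therefore pass to the derivatives. By Lemma 4 with $n\to\infty$, the number $\langle u_{k-1},u_k\rangle$ is real. By (5), it is at least $\|u_k\|^2>0$.

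The unit vectors $v_k=e^{-ik\alpha/M}u_k/\|u_k\|$ satisfy $v_M=v_0$, and
$$\frac1M\sum_{k=1}^M\langle v_{k-1},v_k\rangle=se^{i\alpha/M},\qquad s\ge\frac1M\sum_{k=1}^M\frac{\|u_k\|}{\|u_{k-1}\|}\ge|\zeta(\alpha)|^{1/M}.$$
The left side lies in the numerical range of a cyclic shift of order $M$, which is $\mathcal P$. Since $(\pi-\alpha)/M=\alpha$, inequality (20) gives (19).

Finally, $\cos^M(\pi/M)$ is strictly increasing in $M$, and its logarithm is $-\pi^2/(2M)+O(M^{-3})$. The asymptotic formula follows. ∎

**Remark 10.** The system constructed in Theorem 7 can be taken to be consistent. Translate the solution of the equilibrium problem to the origin. Then $p(0)=m(0)=0$, so the origin minimizes $f$ and every $g_k$.

If (2) is required only on a given bounded set, restricting the supremum in (7) to that set makes each $g_k$ real-valued and Lipschitz. The bifunctions $g_k(y)-g_k(x)$ then satisfy (A1)–(A4) on $K$, as required in [3]. The lower bounds in Theorems 7 and 8 use only finitely many points, so both theorems also hold in this setting.

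**Remark 11.** We have not determined the order of growth for $H=\mathbb R^2$, or the sharp constant in a fixed finite dimension $d\ge3$. Our lower bounds also do not cover a nontrivial projection inside $S$.

## 4. Numerical Result

**Example 12.** The derivative of the quotient in (8) has the sign of
$$\tau\big[4(1-\cos\varphi)+(\pi-2\varphi)\sin\varphi\big]-4,$$
and the bracket increases on $[0,\pi/6]$. The minimum is therefore attained at $\varphi=\pi/6$ when $\tau\le4/(4-2\sqrt3+\pi/3)\approx2.527$. For larger finite $\tau$ it is attained at the unique zero of this expression. Table 1 lists some values.

**Table 1:** The limit of $\sigma N(\sigma,\beta)$ when $\beta/\sigma\to\tau$.

| $\tau$ | 0 | 1 | 2 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| $\Phi(\tau)$ | 0.1371 | 0.1583 | 0.1873 | 0.2834 | 0.3059 | 0.3084 |

Thus one critical gradient step asymptotically replaces five ninths of the minimization problems. This saving disappears when $\beta/\sigma\to\infty$.

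For $\sigma=10^{-2}$, $10^{-4}$ and $10^{-6}$, the least solutions of (19) are $22$, $222$ and $2221$. At $\sigma=10^{-6}$, every linear resolvent is therefore reproduced by $2221$ proximal mappings, whereas the three-dimensional resolvent of Theorem 8 needs at least $4444$.
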